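# Non-ergodic rates beyond $O(1/\sqrt t)$ for nonsmooth multi-agent optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents minimizes the average of private Lipschitz convex functions over a convex subset of $\mathbb R^m$. Liu, Li and Shi showed that the test points themselves, that is, the points at which subgradients are evaluated, can converge in objective value at the rate $O(1/\sqrt t)$. We improve this rate for the same problem class and determine how far it can be improved. On a graph of diameter $D$, and in any norm, our method gives every test point of every agent an error of $O(D/t)$ after $O(Dm\ln^2(2m))$ rounds, with a dimension-free constant. A cutting-plane rule with bounded total movement then yields the rates $1/(t\ln t)$, $1/(t\ln t\ln\ln t)$, and so on. Conversely, for $m\ge4$ no deterministic method has a summable worst-case rate. Among products of powers of $t$ and its iterated logarithms, a rate is therefore attainable exactly when its series diverges. For Euclidean problems of arbitrarily high dimension, we also obtain the rate $O(1/\sqrt t+D/t)$ at every test point.

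## 1. Introduction

This paper concerns convex programs whose objective is spread over the nodes of a network, as in distributed estimation, control and resource allocation. In such applications a subgradient is often obtained by putting a decision into effect, for instance by posting a price and observing the demand. A poor test point then disturbs the system even if it is later discarded. This motivates *non-ergodic* guarantees, by which we mean bounds that hold at all test points.

Early distributed subgradient methods [2,3] control running averages of the iterates. Later work settled the dimension-free complexity of computing a good output. In the Euclidean case the optimal error is of order $1/\sqrt t+1/(t\sqrt{1-\sigma_2})$, where $\sigma_2$ is the second singular value of the mixing matrix [4,5,6]. Time-varying networks are treated in [7]. In low dimension, cutting-plane methods make the best point found converge linearly [8]. These results do not bound the error at every point that is queried.

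A second line of work controls the iterates directly. Nesterov and Shikhman [9] did so by double averaging, a device also used in stochastic optimization [10,11]. Liu, Li and Shi [1] developed a distributed version, $\mathrm{DSA}_2$. With the best choice of its parameter, their main theorem reads

$$
f(x_{i,t})-f^*\le\frac{2LR}{\sqrt t}\sqrt{\frac{6\sqrt n}{1-\sigma_2}+13},\tag{1}
$$

where $x_{i,t}$ is the $t$-th test point of agent $i$, there are $n$ agents, $L$ is the Lipschitz constant, and $R^2$ bounds the prox-function at a minimizer. More recently, an $O(1/\sqrt t)$ bound for the last iterate of the projected decentralized stochastic subgradient method was proved with a cooldown stepsize [12]. The last iterate of the centralized subgradient method in finite dimension is studied in [13].

The exponent $1/2$ is optimal when the dimension exceeds the number of queries [8]. This says nothing about a problem in a fixed space $\mathbb R^m$ as $t$ grows. Apart from bisection on the line, we know of no faster worst-case guarantee for all test points on this class, even for a single agent.

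We make three contributions.

- We replace (1) by $O(LRD/t)$ after a transient that is nearly linear in the dimension. The bound holds in every norm and is never worse than (1) by more than an absolute constant (Theorem 1).
- We locate the limit of non-ergodic convergence. Every rate $1/(t\ln t\ln\ln t\cdots)$ with finitely many factors is attainable on every connected graph (Theorem 2 and Corollary 1). For $m\ge4$, no deterministic method attains a summable rate (Theorem 3).
- For Euclidean problems we cover the transient as well, with the dimension-free bound $O(LR(1/\sqrt t+D/t))$ at all test points (Theorem 4).

None of the methods needs the horizon or function values. Table 1 summarizes the comparison.

**Table 1.** Objective error after $t$ rounds, in units of $LR$ and up to constants.

| Result | Points covered | Norm | Error |
|---|---|---|---|
| [4,5,6] | output | Euclidean | $1/\sqrt t+1/(t\sqrt{1-\sigma_2})$ |
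| $\mathrm{DSA}_2$ [1] | all test points | any | $n^{1/4}/\sqrt{(1-\sigma_2)t}$ |
| Theorem 1 | all test points | any | $D/t$ for $t\gtrsim Dm\ln^2(2m)$ |
| Corollary 1 | all test points | any | $1/(t\ln t\ln\ln t\cdots)$ for large $t$ |
| Theorem 3 | all test points | any, $m\ge4$ | never summable |
| Theorem 4 | all test points | Euclidean | $1/\sqrt t+D/t$ |

*Notation.* The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. Euclidean distance to a set and Euclidean projection onto it are $\operatorname{dist}(\cdot,S)$ and $\mathcal P_S$. We write $[y,z]$ for a segment, $a_+=\max\{a,0\}$, and $\ln_r$ for the $r$-fold iterated logarithm.

## 2. Problem Statement and Preliminaries

### 2.1 Problem statement

The agents solve

$$
\min_{x\in\mathcal X}f(x)=\frac1n\sum_{i=1}^nf_i(x),
$$

where $\mathcal X$ is closed and convex, contains $0$, and contains a minimizer $x^*$ with value $f^*$. Only agent $i$ has access to $f_i$. The problem class is that of [1].

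**Assumption 1.** Each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$ in a norm $\|\cdot\|$. The subgradients returned to agent $i$ satisfy $\|\nabla f_i(x)\|_*\le L$.

**Assumption 2.** A continuous prox-function $d\ge0$ is $1$-strongly convex on $\mathcal X$ in the same norm, with $d(0)=0$ and $d(x^*)\le R^2$.

**Assumption 3.** The communication graph is fixed, undirected and connected. Its diameter is $D$.

As in the tuning behind (1), $L$ and $R$ are known. We may therefore replace $\mathcal X$ by $\{x\in\mathcal X:d(x)\le R^2\}$. Since $\|x\|^2\le2d(x)$, this set is compact, with diameter at most

$$
\Delta=\sqrt8\,R.
$$

Passing to its linear span, we assume that $\mathcal X$ has nonempty interior in $\mathbb R^m$.

In round $t=1,2,\dots$, agent $i$ evaluates a subgradient at a test point $x_{i,t}\in\mathcal X$ and sends $O(m)$ numbers to its neighbors. By adding vectors up a breadth-first spanning tree and returning the result, all agents obtain an exact average within

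$$
\tau=\max\{1,2D\}
$$

rounds. They keep their test points unchanged meanwhile.

To compare with (1), let $P$ be a doubly stochastic matrix supported on the graph, with $\sigma_2<1$. Then $|(P^k)_{ij}-1/n|\le\sigma_2^k$, so $P^k$ is entrywise positive once $k>\ln n/(1-\sigma_2)$. Hence

$$
D\le1+\frac{\ln n}{1-\sigma_2}.\tag{2}
$$

### 2.2 Target rules

An *$\epsilon$-rule* is a deterministic procedure that proposes a target $z_1\in\mathcal X$, receives a vector $g_1$ with $\|g_1\|_*\le L$, proposes $z_2\in\mathcal X$, and so on. Whatever vectors it receives, it stops after a finite number $N$ of them, and then

$$
\min_{l\le N}\langle g_l,z_l-u\rangle\le\epsilon\qquad\text{for all }u\in\mathcal X.\tag{3}
$$

Let $\epsilon<L\Delta$, and let $z(\cdot)$ assign an interior point to each convex body. The associated *localization rule* is

$$
K_1=\mathcal X,\qquad z_l=z(K_l),\qquad K_{l+1}=\{u\in K_l:\langle g_l,u-z_l\rangle\le0\}.
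$$

It stops as soon as $g_l=0$ or $\operatorname{vol}K_{l+1}<(\epsilon/(L\Delta))^m\operatorname{vol}\mathcal X$. The following facts are classical.

**Lemma 1.** *A localization rule satisfies (3) when it stops. For $\epsilon=2^{-j}L\Delta$ with an integer $j\ge1$, there is an $\epsilon$-rule with $N\le\min\{2mj,4^{j-1}\}$.*

*Proof.* If some $g_l=0$, then (3) is clear. Otherwise, comparing volumes shows that $u+\frac{\epsilon}{L\Delta}(\mathcal X-u)\subseteq\mathcal X$ contains a point $u'\notin K_{N+1}$. For some $l$ we have $\langle g_l,z_l-u'\rangle<0$, and so $\langle g_l,z_l-u\rangle\le L\|u'-u\|\le\epsilon$.

By Grünbaum's theorem [14], a cut through the centroid keeps at most the fraction $1-1/e$ of the volume. Since $(1-1/e)^2<1/2$, the centroid rule has $N\le2mj$.

Alternatively, take $z_l=\arg\min_{u\in\mathcal X}\{\langle\sum_{l'<l}g_{l'},u\rangle+\gamma d(u)\}$. The dual averaging inequality ([15]; see also [1, Lemma 2]) gives

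$$
\sum_{l\le N}\langle g_l,z_l-u\rangle\le\gamma R^2+\frac{NL^2}{2\gamma}.
$$

With $N=4^{j-1}$ and $\gamma=(L/R)\sqrt{N/2}$, the right side equals $N\epsilon$. Use whichever rule has the smaller bound on $N$. ∎

## 3. Distributed Subgradient Algorithm with Target Pursuit

### 3.1 Development of the algorithm

Targets can have large objective values, so the agents do not jump to them. They hold a common *base point* $y$ and move it toward the current target $z$ in short steps, for as long as the subgradient certifies descent.

To *test* a point $x$ means that every agent takes $x$ as its test point and the network computes $g=\frac1n\sum_i\nabla f_i(x)$. The point is *accepted* if

$$
\langle g,x-z\rangle>\epsilon,
$$

and *rejected* otherwise. Each test is one *iteration* and lasts $\tau$ rounds, so round $t$ belongs to iteration $k=\lceil t/\tau\rceil$. Iteration $k$ has a step length $h_k>0$, and we require

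$$
h_k/2\le h_{k+1}\le h_k.\tag{4}
$$

**Algorithm 1 (target pursuit).** Set $y=0$. In each epoch $j=1,2,\dots$, choose a tolerance $\epsilon$ and start a new $\epsilon$-rule. Until the rule stops, perform the following *search* with its current target $z$.

1. *Walk.* Test the point $x\in[y,z]$ at distance $\min\{h_k,\|z-y\|\}$ from $y$, where $k$ is the current iteration. If $x$ is accepted, set $y=x$ and repeat this step. Otherwise set $b=x$.
2. *Bisect.* While $L\|b-y\|>\epsilon$, test $x=(y+b)/2$. Set $y=x$ if it is accepted and $b=x$ if it is rejected.
3. *Cut.* Pass to the rule the vector $g$ that was computed at $b$.

All agents receive the same vectors $g$, so their copies of $y$, $b$ and $z$ agree. The point $x=z$ is always rejected. Hence every accepted walking step has length exactly $h_k$.

### 3.2 Relation to existing results

A walking step forms a convex combination of the current point and a target, as the averaging step of [1,9] does. Those methods change the target after every subgradient, and their error is governed by a cumulative regret of order $\sqrt t$. Algorithm 1 keeps a target while it yields descent. It therefore needs only the minimum in (3) to be small, which localization achieves with logarithmically many targets. The distinction between accepted and rejected points follows the serious and null steps of bundle methods [16].

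The center in Section 4.2 is a smoothed Steiner point. Its movement estimate adapts the argument used for chasing nested convex bodies [17,18], with the support function replaced by the log-Laplace transform familiar from the entropic barrier [19]. A different interpolation between Steiner points and centroids was used in [20] to obtain cutting-plane methods with low regret. Here we need bounded movement and few cuts at the same time.

## 4. Convergence Properties Analysis

Assumptions 1–3 are in force from now on.

### 4.1 Basic convergence analysis

**Lemma 2.** *Algorithm 1 has the following properties.*

1. *If $x$ is accepted at the base point $y$, then $f(x)\le f(y)-\epsilon\|x-y\|/\Delta$. In particular, $f(y)$ never increases.*
2. *The test point $x$ of iteration $k$ satisfies $f(x)\le f(y)+Lh_k$, where $y$ is the current base point.*
3. *At the end of an epoch with tolerance $\epsilon$, we have $f(y)-f^*\le3\epsilon$.*

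*Proof.* An accepted point lies in $[y,z]$ and differs from $z$. Thus $y-x=\frac{\|y-x\|}{\|x-z\|}(x-z)$, and

$$
f(y)\ge f(x)+\langle g,y-x\rangle\ge f(x)+\epsilon\|y-x\|/\Delta.
$$

A walking test point is within $h_k$ of $y$. If the walk ends in iteration $k'$, the midpoint tested in iteration $k'+r$ is within $2^{-r}h_{k'}\le h_{k'+r}$ of the base point, by (4). This proves the second statement.

At the end of the $l$-th search, $b$ is a rejected point and $L\|b-y\|\le\epsilon$. Therefore

$$
f(y)-f^*\le\epsilon+\langle g_l,b-x^*\rangle\le2\epsilon+\langle g_l,z_l-x^*\rangle.
$$

By (3), the right side is at most $3\epsilon$ for some $l$, and $f(y)$ does not increase afterwards. ∎

### 4.2 Movement analysis

For rates below $1/t$, the distance walked in an epoch should stay bounded as $\epsilon\to0$. We construct a rule with this property.

Let $\epsilon=L\Delta e^{-\lambda}$ with $\lambda\ge1$. Let $\theta$ be a random vector in $\mathbb R^m$ with density proportional to $\exp(-\Delta\|\theta\|_*/\lambda)$. Its dual norm has a gamma distribution, and

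$$
\Delta\,\mathbb E\|\theta\|_*=m\lambda.\tag{5}
$$

For a convex body $K\subseteq\mathcal X$, define

$$
\Lambda_K(\theta)=\ln\int_Ke^{\langle\theta,u\rangle}\,du,\qquad
\Phi(K)=\mathbb E\,\Lambda_K(\theta),\qquad
z(K)=\mathbb E\,\nabla\Lambda_K(\theta).\tag{6}
$$

The gradient $\nabla\Lambda_K(\theta)$ is the mean of the probability measure $\nu_\theta$ on $K$ with density proportional to $e^{\langle\theta,u\rangle}$. So $z(K)$ is a deterministic interior point of $K$.

**Lemma 3.** *The localization rule with the center (6) is an $\epsilon$-rule, and*

$$
N\le33m^2\lambda^2,\qquad\sum_{l<N}\|z_{l+1}-z_l\|\le2m\Delta.
$$

*Proof.* Every body $K$ at which the rule proposes a target has $\operatorname{vol}K\ge e^{-m\lambda}\operatorname{vol}\mathcal X$. Hence $\Lambda_{\mathcal X}(\theta)-\Lambda_K(\theta)\le m\lambda+\Delta\|\theta\|_*$, and (5) gives

$$
\Phi(\mathcal X)-\Phi(K)\le2m\lambda.\tag{7}
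$$

*Movement.* Let $K'\subseteq K$ be convex bodies. The function $\psi=\Lambda_K-\Lambda_{K'}$ is nonnegative and has bounded gradient. For $\|v\|_*\le1$ and $s\ge0$, the form of the density of $\theta$ gives

$$
\mathbb E\,\psi(\theta+sv)\le e^{s\Delta/\lambda}\,\mathbb E\,\psi(\theta).
$$

Equality holds at $s=0$. Differentiating there and maximizing over $v$ yields

$$
\|z(K)-z(K')\|\le\frac\Delta\lambda\big(\Phi(K)-\Phi(K')\big).
$$

Summing along $K_1\supseteq K_2\supseteq\cdots$ and using (7) proves the movement bound.

*Number of cuts.* Consider a cut of $K$ by $g\ne0$. Put $\xi(u)=\langle g,u-z(K)\rangle$, and let $[a',a]$ be its range on $K$, so that $a'<0<a$. Fix $\theta$ and write

$$
M=m+\Delta\|\theta\|_*,\qquad H(c)=\nu_\theta(\xi>c).
$$

Choose $u_0\in K$ with $\xi(u_0)=a$. For $0\le s<1$, the map $u\mapsto(1-s)u+su_0$ sends $K$ into itself, has Jacobian $(1-s)^m$, and changes $\langle\theta,u\rangle$ by at most $s\Delta\|\theta\|_*$. Therefore

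$$
H(c)\ge(1-s)^me^{-s\Delta\|\theta\|_*}H\Big(\frac{c-sa}{1-s}\Big).
$$

Let $\phi=-H'$ be the density of $\xi$ under $\nu_\theta$. Differentiating at $s=0$ gives $(a-c)\phi(c)\le MH(c)$ for almost every $c$. The same argument for $-\xi$ gives $(c-a')\phi(c)\le M(1-H(c))$. Adding the two, we get $\phi\le M/(a-a')$, and consequently

$$
\int|\xi|\,d\nu_\theta\ge\int_0^\infty\Big(1-\frac{2Mc}{a-a'}\Big)_+dc=\frac{a-a'}{4M}.
$$

Now draw $\theta$ and then $u\sim\nu_\theta$, and let $p$ be the probability that $\xi(u)>0$. By (6), $\mathbb E\xi=0$, so $\mathbb E|\xi|=2\mathbb E\xi_+\le2(a-a')p$. Jensen's inequality and (5) give

$$
p\ge\frac18\,\mathbb E\frac1M\ge\frac1{8m(1+\lambda)}\ge\frac1{16m\lambda}.
$$

For the remaining body $K'=K\cap\{\xi\le0\}$,

$$
\Phi(K)-\Phi(K')=\mathbb E\big[-\ln\big(1-\nu_\theta(\xi>0)\big)\big]\ge p.
$$

With (7), this shows that the rule stops and that $N-1\le32m^2\lambda^2$. Lemma 1 gives (3). ∎

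### 4.3 Non-ergodic convergence rate

**Theorem 1.** *In epoch $j$ of Algorithm 1, use the tolerance $\epsilon_j=2^{-j}L\Delta$, the step length $2^{-j}\Delta$, and the rule of Lemma 1. Then, for every agent $i$ and every $t\ge1$,*

$$
f(x_{i,t})-f^*\le7L\Delta\max\Big\{\frac{24\tau}t,\ \min\Big\{\sqrt{\frac\tau t},\ 2^{-\sqrt{t/(4m\tau)}}\Big\}\Big\}.\tag{8}
$$

*In particular, there is an absolute constant $C$ such that*

$$
f(x_{i,t})-f^*\le\frac{168\,L\Delta\,\tau}{t}\qquad\text{for all }t\ge C\tau m\ln^2(2m).\tag{9}
$$

*Proof.* At the start of epoch $j$ we have $f(y)-f^*\le6\epsilon_j$. For $j=1$ this follows from Lipschitz continuity, and for $j>1$ from Lemma 2(3). By Lemma 2(1,2), every test point of epoch $j$ has error at most $7\epsilon_j$.

Each accepted step of this epoch lowers $f(y)$ by at least $2^{-j}\epsilon_j$, so there are at most $6\cdot2^j$ of them. No bisection occurs because $Lh_k=\epsilon_j$. Each search thus contains exactly one rejected point. If iteration $k=\lceil t/\tau\rceil$ belongs to epoch $J$, Lemma 1 gives

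$$
k\le\sum_{j\le J}\big(6\cdot2^j+\min\{4^{j-1},2mj\}\big)\le12\cdot2^J+\min\{4^J/3,\ 2mJ^2\}.
$$

One of the two terms on the right is at least $k/2$. In the first case $2^{-J}\le24/k$. In the second case $2^{-J}\le k^{-1/2}$ and $J\ge\sqrt{k/(4m)}$. The error is at most $7L\Delta2^{-J}$ and $k\ge t/\tau$, which proves (8).

Finally, $2^{-\sqrt{\kappa/(4m)}}\le1/\kappa$ whenever $\kappa\ge4m\log_2^2\kappa$. Taking $\kappa=t/\tau$ gives (9). ∎

**Remark 1.** Together with the trivial bound $L\Delta$, (8) gives $O(LR\sqrt{\tau/t})$ for all $t$ and $m$. By (2), this is at most an absolute constant times (1). After the transient, the exponent of $t$ doubles.

**Remark 2.** We count subgradient evaluations and communication rounds, not local arithmetic, and centroids are expensive to compute. The proof uses only (3) and the number of targets. One may instead use the ellipsoid method [8], started from the smallest ellipsoid containing $\mathcal X$. It needs $O(m^2(j+\ln m))$ cuts in epoch $j$, each costing $O(m^2)$ operations and one separation query for $\mathcal X$. Then (9) holds after $O(\tau m^2\ln^2(2m))$ rounds.

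The rule of Lemma 3 permits still shorter steps.

**Theorem 2.** *Let $(h_k)$ satisfy (4) and $h_1\le\Delta/(132m)$, and put*

$$
\lambda_k=\Big(\frac{\Delta}{132\,m\,h_k}\Big)^{1/3}.
$$

*In an epoch that begins at iteration $k_0$, use the rule of Lemma 3 with $\lambda=\lambda_{k_0}$. Let $k=\lceil t/\tau\rceil$, and suppose that $s\le k$ satisfies $\sum_{l=s}^kh_l>8m\Delta$. Then, for every agent $i$,*

$$
f(x_{i,t})-f^*\le Lh_k+3L\Delta e^{-\lambda_s}.\tag{10}
$$

*Proof.* We first show that the step lengths of any epoch, finished or not, sum to at most $4m\Delta$.

In its $l$-th search the base point moves along a segment toward $z_l$, say from $y_{l-1}$ to $y_l$. The distance covered is $\|y_{l-1}-z_l\|-\|y_l-z_l\|$. By the triangle inequality and Lemma 3, the total distance is at most

$$
\|y_0-z_1\|+\sum_l\|z_{l+1}-z_l\|\le3m\Delta.
$$

This bounds the sum of the step lengths over accepted walking steps.

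Each search also contains at most one rejected walking step and at most $\lceil\log_2(L\Delta/\epsilon)\rceil\le3\lambda$ bisection steps. These account for at most $4\lambda N\le132m^2\lambda^3$ iterations. Their step lengths sum to at most $132m^2\lambda^3h_{k_0}=m\Delta$, which proves the claim.

It follows that the iterations $s,\dots,k$ meet at least three epochs. The epoch preceding that of $k$ is therefore finished and began after $s$. Its tolerance is at most $L\Delta e^{-\lambda_s}$, so Lemma 2 gives (10). ∎

**Corollary 1.** *Fix an integer $r\ge1$ and let $\rho_r(t)=1/(t\ln_1t\cdots\ln_rt)$. There are step lengths, and a time $t_0$ depending only on $r$, $m$ and $\tau$, such that Algorithm 1 satisfies*

$$
f(x_{i,t})-f^*\le LR\,\rho_r(t)\qquad\text{for all }i\text{ and all }t\ge t_0.
$$

*Proof.* Take $h_k=\frac R2\rho_r(\tau\max\{k,k_*\})$, with $k_*$ so large that the hypotheses of Theorem 2 hold. Let $s=\lceil(\ln k)^4\rceil$. The function $\rho_r$ is eventually decreasing and is the derivative of $\ln_{r+1}$. Hence, for large $k$,

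$$
\sum_{l=s}^kh_l\ge\frac R{2\tau}\big(\ln_{r+1}(\tau k)-\ln_{r+1}(\tau s)\big),
$$

and the right side tends to infinity. Thus (10) applies for all large $k$.

Moreover, $h_s\le R/s$ eventually, so $\lambda_s\ge(\ln k)^{4/3}/(132m)^{1/3}$. The last term of (10) is then $LR\cdot o(k^{-2})$, which is eventually below $Lh_k$. The error is at most $LR\rho_r(\tau k)\le LR\rho_r(t)$. None of these thresholds depends on the objectives. ∎

**Remark 3.** In Corollary 1, the network and the dimension affect only $t_0$. That time can be extremely large, so the corollary describes the attainable order of convergence. At moderate $t$, Theorem 1 is the relevant bound.

### 4.4 The limit of non-ergodic convergence

We now show that Corollary 1 cannot be extended to summable rates. This holds even if all agents have the same objective, share all information instantly, and observe function values.

**Theorem 3.** *Let $m\ge4$, and fix the norm, $\mathcal X$, $L$, $n$ and a deterministic method. Consider the instances $f_1=\dots=f_n=f$ with $f$ convex and $L$-Lipschitz on $\mathbb R^m$, where the oracle returns $f(x)$ and the subgradient of least Euclidean norm. If*

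$$
f(x_{i,t})-f^*\le\rho(t)
$$

*for all these instances and all $i$ and $t$, then $\sum_t\rho(t)=\infty$.*

The proof uses a resisting oracle in the sense of [8]. A method can enlarge the region known to be good only by about $\rho(t)$ per query. Yet it must approach every point of a two-dimensional sphere, because any of them may turn out to be needed for optimality.

*Proof.* Suppose that $\sum_t\rho(t)<\infty$, and put $E(s)=2\sum_{t\ge s}\rho(t)$. After translating and rescaling, and using the equivalence of norms, we may assume that $\mathcal X\supseteq[-1,1]^m$ and that all convex functions with Euclidean Lipschitz constant $1$ are admissible.

Let $p\in\mathbb R^3$ denote the first three coordinates of $x$, and $q$ the fourth. Let $B$ be the Euclidean unit ball of $\mathbb R^3$. For a run of the method, set

$$
Q_t=\operatorname{conv}\{\mathcal P_B(p_{i,s}):i\le n,\ s\le t\}.
$$

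*Step 1: the sets $Q_t$ grow slowly.* Let $F=\max\{\operatorname{dist}(p,B),\chi(x)\}$, where $\chi\ge0$ is convex and $1$-Lipschitz and $\min_{\mathcal X}F=0$. Suppose that $\chi>0$ at all test points of rounds $1,\dots,t$ in the run on $F$. We claim that

$$
\operatorname{dist}\big(\mathcal P_B(p_{i,t+1}),Q_t\big)\le\rho(t)+\rho(t+1)\qquad\text{for all }i.\tag{11}
$$

Compare $F$ with $F'=\max\{\operatorname{dist}(p,Q_t),\chi(x)\}$ at a test point of one of these rounds.

- If $p\in B$, both distances vanish, and $F=F'=\chi$ near the point.
- If $p\notin B$, then $\mathcal P_B(p)$ is the nearest point in both $B$ and $Q_t$. The two distance functions have the same value and gradient, so $F$ and $F'$ have the same value and subdifferential.

The runs on $F$ and $F'$ therefore have the same test points through round $t+1$. Since $\min_{\mathcal X}F'\le F'(x_{1,t})=F(x_{1,t})\le\rho(t)$, the guarantee for $F'$ gives

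$$
\operatorname{dist}(p_{i,t+1},Q_t)\le F'(x_{i,t+1})\le\rho(t)+\rho(t+1).
$$

The map $\mathcal P_B$ is nonexpansive and fixes $Q_t$, so (11) follows.

*Step 2: a reference sequence of test points.* We construct convex $1$-Lipschitz functions $\varphi_t\ge0$ of $q$ and nondegenerate closed intervals $I_t\subseteq[-1,1]$. Writing $F_t=\max\{\operatorname{dist}(p,B),\varphi_t(q)\}$, we require that $\varphi_t$ vanish on $I_t$ and be positive at the test points of rounds $1,\dots,t$ in the run on $F_t$.

Start with $\varphi_0=0$ and $I_0=[-1,1]$. Given $F_{t-1}$, choose $I_t\subseteq I_{t-1}$ avoiding the $q$-coordinates of the $n$ test points of round $t$. Set

$$
\varphi_t=\max\{\varphi_{t-1},\ \sigma\operatorname{dist}(\cdot,I_t)\},
$$

with $\sigma\in(0,1]$ so small that the second term is strictly below the first at all test points of earlier rounds. Then $F_t=F_{t-1}$ near those points. The two runs have the same test points through round $t$, and $\varphi_t$ has the required properties.

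This defines one infinite sequence of test points. From now on, $Q_t$ refers to that sequence. Step 1, applied to $F_{t+1}$, shows that it satisfies (11) for every $t\ge1$.

*Step 3: the sets $Q_t$ exhaust $B$.* For a unit vector $v\in\mathbb R^3$, let $a_t(v)=\max_{p\in Q_t}\langle v,p\rangle\le1$. We claim that

$$
a_s(v)\ge1-E(s)\qquad\text{for all }s\ge1.\tag{12}
$$

Run the method on the function $F$ of Step 1 with $\chi=\max\{\varphi_s(q),\sigma\|p-v\|_2\}$. Its minimum is $0$. For small $\sigma>0$, this run has the reference test points through round $s$. Let $a_t'$ be its counterpart of $a_t(v)$, so that $a_s'=a_s(v)$.

In this run, $\sigma\|p_{i,t}-v\|_2\le\rho(t)\to0$, so $a_t'\to1$. While $a_t'<1$, no test point so far has $p=v$, and $\chi$ is positive at all of them. Step 1 then gives

$$
a'_{t+1}-a'_t\le\rho(t)+\rho(t+1).
$$

The same inequality is trivial when $a_t'=1$. Summing over $t\ge s$ proves (12).

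*Step 4: counting caps.* For an integer $N\ge1$, lift the planar grid $\{(j,l)/(2N):0\le j,l<N\}$ to the upper unit hemisphere. This gives $N^2$ unit vectors $v$ at mutual distances at least $1/(2N)$. Let $\eta=1/(32N^2)$. The cap $\{p\in B:\langle v,p\rangle>1-\eta\}$ lies in the open ball of radius $\sqrt{2\eta}=1/(4N)$ about $v$, so these caps are disjoint. Define

$$
V_t=\sum_v\big(a_t(v)-1+\eta\big)_+.
$$

The set $Q_s$ is the convex hull of at most $ns$ points, each of which lies in at most one cap. Hence $V_s\le ns\eta$. In round $t+1$ at most $n$ terms change, each by at most $\rho(t)+\rho(t+1)$ in view of (11). By (12), $V_t\to N^2\eta=1/32$. Therefore

$$
\frac1{32}\le\frac{ns}{32N^2}+nE(s).
$$

Letting $N\to\infty$ gives $E(s)\ge1/(32n)$ for every $s$. This contradicts $E(s)\to0$. ∎

**Corollary 2.** *Let $m\ge4$ and $\rho(t)=t^{-a_0}(\ln_1t)^{-a_1}\cdots(\ln_rt)^{-a_r}$ with real exponents. For every norm and every connected graph, a deterministic method with worst-case non-ergodic error $O(\rho(t))$ exists if and only if $\sum_t\rho(t)$ diverges.*

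*Proof.* Necessity is Theorem 3. If the series diverges, Bertrand's test shows that either all exponents equal $1$ or the first exponent different from $1$ is less than $1$. In both cases $\rho(t)\ge\rho_{r+1}(t)$ for large $t$, and Corollary 1 applies. ∎

For example, $1/(t\ln t)$ is attainable, while $1/(t\ln^{1.01}t)$ is not. The linear convergence of the best point in cutting-plane methods thus has no counterpart for all test points.

## 5. Extension to High-Dimensional Euclidean Problems

During the transient of Theorem 1, the agents can benefit from local steps between exchanges. Let $\|\cdot\|$ be Euclidean and $d=\frac12\|\cdot\|^2$. The method below combines communication sliding [4,5] and increasing quadratic penalties [6] with an inner double-averaging loop [9]. A related construction based on Moreau envelopes appears in [21].

**Algorithm 2.** Set $y_0=Z_0=0$, $\alpha_s=2/(s+1)$ and $\gamma_k=\frac LR(1+2\sqrt{k/\tau})$ for $k\ge0$. Stage $k=1,2,\dots$ lasts $2\tau$ rounds.

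1. All agents compute $z_k=\mathcal P_{\mathcal X}(-Z_{k-1}/\gamma_k)$ and $c_k=((k-1)y_{k-1}+z_k)/k$.
2. Starting from $v_0=c_k$ and $r_0=0$, agent $i$ computes, for $s=1,\dots,\tau$,
$$
\begin{aligned}
\hat v_s&=\mathcal P_{\mathcal X}\big(c_k-(1-\alpha_s)r_{s-1}/(k\gamma_k)\big),\\
v_s&=(1-\alpha_s)v_{s-1}+\alpha_s\hat v_s,\\
r_s&=(1-\alpha_s)r_{s-1}+\alpha_s\nabla f_i(v_s).
\end{aligned}
$$
Its test points are the $v_s$. It sets $p_{i,k}=v_\tau$ and $r_{i,k}=r_\tau$.
3. The network computes $y_k=\frac1n\sum_ip_{i,k}$ and $Z_k=Z_{k-1}+\frac1n\sum_ir_{i,k}$.

Write $q_k(x)=\frac{k\gamma_k}2\|x-c_k\|^2$. All minima below are over $\mathcal X$.

**Lemma 4.** *Every test point of stage $k$ is within $R/k$ of $c_k$. There is an affine minorant $\psi_{i,k}$ of $f_i$ on $\mathcal X$, with gradient $r_{i,k}$, such that*

$$
(f_i+q_k)(p_{i,k})\le\min(\psi_{i,k}+q_k)+\frac{2L^2}{k\gamma_k\tau}.\tag{13}
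$$

*Proof.* We have $c_k\in\mathcal X$ and $\|r_s\|\le L$. So every $\hat v_s$, and hence every $v_s$, is within $L/(k\gamma_k)\le R/k$ of $c_k$.

Let $\ell_s$ be the linearization of $f_i$ at $v_s$. Put $\psi_0=0$, $\psi_s=(1-\alpha_s)\psi_{s-1}+\alpha_s\ell_s$ and

$$
\delta_s=(f_i+q_k)(v_s)-\min(\psi_s+q_k).
$$

Since $\alpha_1=1$, each $\psi_s$ with $s\ge1$ is a minorant of $f_i$, and its gradient is $r_s$. The point $\hat v_s$ minimizes the $k\gamma_k$-strongly convex function $(1-\alpha_s)\psi_{s-1}+q_k$. Adding $\alpha_s\ell_s$, whose gradient has norm at most $\alpha_sL$, gives

$$
\begin{aligned}
\min(\psi_s+q_k)+\frac{\alpha_s^2L^2}{2k\gamma_k}
&\ge(1-\alpha_s)(\psi_{s-1}+q_k)(\hat v_s)+\alpha_s(\ell_s+q_k)(\hat v_s)\\
&\ge(1-\alpha_s)\big[(\ell_s+q_k)(v_{s-1})-\delta_{s-1}\big]+\alpha_s(\ell_s+q_k)(\hat v_s)\\
&\ge(f_i+q_k)(v_s)-(1-\alpha_s)\delta_{s-1}.
\end{aligned}
$$

Thus $s(s+1)\delta_s\le s(s-1)\delta_{s-1}+2L^2/(k\gamma_k)$. Summing over $s$ gives (13) with $\psi_{i,k}=\psi_\tau$. ∎

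**Theorem 4.** *In every dimension, the test points of Algorithm 2 satisfy*

$$
f(x_{i,t})-f^*\le LR\Big(\frac6{\sqrt t}+\frac{7\tau}t\Big)\qquad\text{for all }i\text{ and all }t\ge1.\tag{14}
$$

*Proof.* Put $p_{i,0}=0$ and

$$
w_{i,k}=k(p_{i,k}-y_k),\qquad W_k=\frac1n\sum_i\|w_{i,k}\|^2,\qquad F_k=\frac1n\sum_if_i(p_{i,k}).
$$

By Lipschitz continuity,

$$
E_k:=kF_k+\frac{\gamma_k}2W_k+\frac{L^2}{2\gamma_k}\ge kF_k+L\sqrt{W_k}\ge kf(y_k).\tag{15}
$$

We show by induction that there is an affine function $\Psi_k\le kf$ on $\mathcal X$, with gradient $Z_k$, such that

$$
E_k\le\min(\Psi_k+\gamma_kd)+B_k,\qquad B_k=\frac{LR}2+\sum_{l=1}^k\frac{2L^2}{\gamma_l\tau}.\tag{16}
$$

For $k=0$, take $\Psi_0=0$. For $k\ge1$, let $\beta=\gamma_{k-1}/\gamma_k$, and for $u\in\mathcal X$ define

$$
u_i=\frac{(k-1)\big(\beta p_{i,k-1}+(1-\beta)y_{k-1}\big)+u}{k}\in\mathcal X,
$$

$$
\ell(u)=\frac kn\sum_i\psi_{i,k}(u_i)-(k-1)\big(\beta F_{k-1}+(1-\beta)f(y_{k-1})\big).
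$$

The function $\ell$ is affine with gradient $Z_k-Z_{k-1}$, and $\ell\le f$ by convexity. We have $k(u_i-c_k)=u-z_k+\beta w_{i,k-1}$, and the vectors $w_{i,l}$ sum to zero over $i$ for each $l$. Hence

$$
\frac kn\sum_iq_k(u_i)=\frac{\gamma_k}2\|u-z_k\|^2+\beta\frac{\gamma_{k-1}}2W_{k-1},\qquad
\frac kn\sum_iq_k(p_{i,k})\ge\frac{\gamma_k}2W_k.
$$

Bound the minimum in (13) by the value at $u_i$, multiply by $k$, and average over $i$. Using $1/\gamma_k=\beta/\gamma_{k-1}$ and then (15), we obtain

$$
\begin{aligned}
E_k&\le\ell(u)+\frac{\gamma_k}2\|u-z_k\|^2+\beta E_{k-1}+(1-\beta)(k-1)f(y_{k-1})+\frac{2L^2}{\gamma_k\tau}\\
&\le\ell(u)+\frac{\gamma_k}2\|u-z_k\|^2+E_{k-1}+\frac{2L^2}{\gamma_k\tau}.
\end{aligned}
$$

The point $z_k$ minimizes $\Psi_{k-1}+\gamma_kd$, and $\gamma_k\ge\gamma_{k-1}$. The induction hypothesis and strong convexity give

$$
E_{k-1}+\frac{\gamma_k}2\|u-z_k\|^2\le(\Psi_{k-1}+\gamma_kd)(u)+B_{k-1}.
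$$

This proves (16) with $\Psi_k=\Psi_{k-1}+\ell$.

Now evaluate (16) at $x^*$. Since $B_k\le LR(\frac12+2\sqrt{k/\tau})$, (15) gives

$$
k\big(f(y_k)-f^*\big)\le LR\big(\tfrac32+4\sqrt{k/\tau}\big).
$$

By Lemma 4, every test point of stage $k$ is within $2R/k$ of $y_k$. Its error is therefore at most $LR\big(7/(2k)+4/\sqrt{k\tau}\big)$. Substituting $k\ge t/(2\tau)$ proves (14). ∎

**Remark 4.** On path graphs and in high dimension, (14) has the order of the lower bound for outputs of black-box procedures in [5, Theorem 3]. In that regime, controlling all test points costs only a constant factor.

**Remark 5.** The two algorithms can be joined. The proof of Theorem 1 remains valid if Algorithm 1 starts in epoch $j_0$ from a base point with error at most $6\epsilon_{j_0}$. Run Algorithm 2 until the first end of a stage, at time $t_1$, that is past the threshold in (9). Then start Algorithm 1 from its last $y_k$, with the largest $j_0\ge1$ justified by (14) or by the trivial bound $L\Delta$. The error stays below $7\epsilon_{j_0}$, and (9) applies after $t_1$ further rounds. The combined method has error $O(LR(1/\sqrt t+\tau/t))$ for all $t$, and $O(LR\tau/t)$ for $t\ge2t_1$.

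## 6. Conclusion

The non-ergodic rate $O(1/\sqrt t)$ of [1] improves, in every norm, to $O(D/t)$ after a transient nearly linear in the dimension. It improves further to every divergent rate on the iterated-logarithmic scale, and for $m\ge4$ this is the exact limit for deterministic methods. In the Euclidean case, all test points also attain the dimension-free rate $O(1/\sqrt t+D/t)$.

Our algorithms use exact aggregation on a fixed graph, whereas $\mathrm{DSA}_2$ uses gossip. We leave open whether gossip alone gives the same rates, what the limit is in dimensions $2$ and $3$, and how much randomization can gain in expectation.

## References

[1] C. Liu, H. Li, Y. Shi. A unitary distributed subgradient method for multi-agent optimization with different coupling sources. *Automatica* 114, 2020 (preprint 2018).

[2] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

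[3] J. Duchi, A. Agarwal, M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automat. Control* 57, 2012.

[4] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[6] H. Li, C. Fang, W. Yin, Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Trans. Signal Process.* 68, 2020.

[7] D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

[8] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

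[9] Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* 165, 2015.

[10] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[11] O. Eisen, R. Dorfman, K. Y. Levy. Enhancing parallelism in decentralized stochastic convex optimization. arXiv:2506.00961, 2025.

[12] H. Wu, C. Yin, Y. Dai, L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.

[13] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

[14] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[15] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

[16] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms II.* Springer, 1993.

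[17] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[18] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

[19] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[20] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

[21] K. Palenzuela, A. Dadras, A. Yurtsever, T. Löfstedt. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627, 2025.
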